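\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\IM}{\operatorname{im}}
\newcommand{\Rank}{\operatorname{rank}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\bmu}{\underline{\mu}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{\LARGE \bf Model Reduction of Linear Switched Systems with
Arbitrarily Small Error under Restricted Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a discrete-time linear switched system can be matched with fewer
states on a set of admissible switching sequences if an arbitrarily small error
is allowed. For prefix-closed sets in which every mode occurs at an interior
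position, this never happens precisely when the set is generated by an automaton
with one transition per mode. For a minimum dwell time $\tau\ge2$ and at least
two modes, the largest possible saving is a factor of exactly $1+\tau/2$. Under
this constraint, the least order that permits arbitrarily small error lies
between a Hankel rank $h$ and $3h/2$. It equals $h$ for all systems if and only
if $\tau\le3$, and $3/2$ is the best constant independent of $\tau$.
\end{abstract}

\section{INTRODUCTION}

A discrete-time linear switched system (DTLSS) of order $n$ is described by
\begin{equation}\label{eq:sys}
\Sigma\left\{
\begin{aligned}
x(t+1)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qu\quad x(0)=x_0,\\
y(t)&=C_{\sigma(t)}x(t),
\end{aligned}\right.
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^p$ and
$\sigma(t)\in Q=\{1,\dots,D\}$. Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth
\cite{source} call two such systems $L$-equivalent if their outputs agree at the
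end of every switching sequence from a language $L$. They compute
$L$-equivalent systems of reduced order, and list approximation among the
directions for further work.

\textbf{Contribution of the paper}
Let $\mu$ be the least order of a system that is $L$-equivalent to $\Sigma$. Let
$\bmu$, the \emph{border order}, be the least order at which the responses of
$\Sigma$ on $L$ can be approximated arbitrarily well. We determine when the two
differ and, for dwell-time constraints, by how much.

First, let $L$ be prefix closed, with every mode occurring at an interior
position of some word. Then $\bmu=\mu$ for all systems if and only if $L$ is
generated by an automaton in which each mode labels one transition. Regularity
of $L$ is not assumed.

Second, let $L$ impose a minimum dwell time $\tau\ge2$ on $D\ge2$ modes. We
define a number $h$, the largest of $2D+1$ Hankel ranks, and prove
\[
h\le\bmu\le\tfrac32h,\qquad \mu\le\left(1+\tfrac\tau2\right)h .
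\]
The maximum of $\mu/\bmu$ is exactly $1+\tau/2$. The formula $\bmu=h$ holds for
all systems if and only if $\tau\le3$, and the constant $3/2$ cannot be lowered
uniformly in $\tau$. If the admissible responses decay exponentially, the orders
$\lfloor3h/2\rfloor$, and $h$ for $\tau\le3$, are achieved by models that are
stable on $L$ and have arbitrarily small error in $\ell^2$ gain.

\textbf{Motivation}
Under arbitrary switching, the minimal order is the rank of a Hankel matrix.
Hence $\bmu=\mu$, and below that order there is a positive error that no model
can beat. It is natural to expect the same under restricted switching. Its
failure has two consequences.

\emph{(1) Smaller models.} Under dwell time $\tau$, a system that needs $\tau+2$
states for exact matching may need only two states for every positive tolerance.

\emph{(2) Ill-posed optimization.} For $\bmu\le r<\mu$, no model of order $r$
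attains the limiting error zero. Models that approach it must have diverging
responses to forbidden sequences (Remark \ref{rem:price}).

\textbf{Related work}
Exact reduction on a language is studied in \cite{source,journal}, and
realization with constrained switching in \cite{petreczky}. The unconstrained
theory is in \cite{petrbako}. In \cite{philippe}, minimal realizations are
obtained by letting the state space depend on the state of the automaton. We use
quotient spaces of the same kind, but our models have the form \eqref{eq:sys}.
Approximate reduction under dwell-time conditions is treated in
\cite{zhang,gosea}, with upper bounds on the error. We know of no earlier work
on the order at which the error can tend to zero.

The notion is modelled on the border rank of tensors \cite{bini,desilva}; see
\cite{blaser} for algebraic branching programs. For finite impulse-response
data, a gap between order and Hankel ranks is classical \cite{gragg}. Two ideas
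come from the study of commuting matrices. Perturbing until an eigenvalue splits
off and then inducting goes back to \cite{motzkin}. Example \ref{ex:four} adapts
the five-dimensional commutative algebra of $4\times4$ matrices used in
\cite{gerstenhaber,guralnick}. The case $\tau=2$ of Lemma \ref{lem:dense} is
related to the smoothability of modules on complex plane curves \cite{rego}.

\textbf{Outline}
Sections \ref{sec:not} and \ref{sec:sys} contain notation and background.
Section \ref{sec:problem} states the problem and the two theorems. The first is
proved in Section \ref{sec:lang}. Sections \ref{sec:prelim} and \ref{sec:red}
construct the reduced models for dwell-time constraints. The examples of Section
\ref{sec:ex} establish sharpness.

\section{PRELIMINARIES: NOTATION AND TERMINOLOGY}\label{sec:not}

We write $Q^*$ for the words over $Q$, $Q^+$ for the non-empty words, and $|w|$
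for the length of $w$. A language $L\subseteq Q^+$ is \emph{prefix closed} if it
contains the non-empty prefixes of its words. We write $L_{\mathrm s}$ for the
set of suffixes of length at least two of words of $L$. A position in a word is
\emph{interior} if it is neither the first nor the last.

An \emph{automaton} is a finite directed graph with an initial state $s_0$ and
transitions labelled by modes. It \emph{generates} the labels of the non-empty
paths from $s_0$. Thus every state is accepting.

All vector spaces are real. Linear functionals are written as row vectors. To
\emph{pad} a space is to add a direct summand and extend all maps by zero.

\section{LINEAR SWITCHED SYSTEMS}\label{sec:sys}

For $v=q_1\cdots q_k$ put $A_v=A_{q_k}\cdots A_{q_1}$, the empty product being
the identity. The \emph{Markov parameters} of $\Sigma$ are
\[
S_0(vq)=C_qA_vx_0,\qquad S(q'vq)=C_qA_vB_{q'} .
\]
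The output at the end of the sequence $q_0\cdots q_t$ is
\begin{equation}\label{eq:conv}
y(t)=S_0(q_0\cdots q_t)+\sum_{k<t}S(q_k\cdots q_t)u(k).
\end{equation}
We call $S_0(w)$ for $w\in L$, and $S(w)$ for $w\in L_{\mathrm s}$,
\emph{admissible}. By \eqref{eq:conv}, two systems are $L$-equivalent exactly
when their admissible Markov parameters coincide.

We use one result from \cite{petrbako}. A family of Markov parameters given on
all words belongs to a DTLSS of order $r$ if and only if its Hankel matrix has
rank at most $r$. In particular, every finitely supported family belongs to some
DTLSS.

\begin{Definition}[Compatible pair]
Let $\mathcal R$ be a possibly infinite matrix with block columns of the form
$A_vx_0$ or $A_vB_q$. Let $\mathcal O$ have block rows of the form $C_qA_v$. The
pair is \emph{compatible} if, for each block of $\mathcal{OR}$, the concatenated
word indexes an admissible Markov parameter. Put
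\[
[\mathcal O,\mathcal R]=\IM\mathcal R/(\IM\mathcal R\cap\ker\mathcal O).
\]
This space has dimension $\Rank\mathcal{OR}$.
\end{Definition}

\section{MODEL REDUCTION WITH ARBITRARILY SMALL ERROR}\label{sec:problem}

\begin{Definition}[Exact order and border order]
The \emph{exact order} $\mu=\mu_L(\Sigma)$ is the least order of a DTLSS that is
$L$-equivalent to $\Sigma$. The \emph{border order} $\bmu=\bmu_L(\Sigma)$ is the
least $r$ for which there is a sequence of DTLSSs of order $r$ such that each
admissible Markov parameter converges to that of $\Sigma$.
\end{Definition}

Equivalently, the final output converges for every input and every switching
sequence in $L$. We also use a stronger notion. Let $\delta_k$ be the largest
norm of a difference between corresponding admissible Markov parameters of
$\Sigma$ and $\bar\Sigma$ on words of length $k$, and put
$d_L(\Sigma,\bar\Sigma)=\sum_k\delta_k$. By \eqref{eq:conv} and Young's
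inequality,
\[
\|y-\bar y\|_{\ell^2}\le d_L(\Sigma,\bar\Sigma)\,(1+\|u\|_{\ell^2})
\]
along every switching signal whose prefixes lie in $L$.

\begin{Problem}
For which $L$ is $\bmu_L=\mu_L$? Otherwise, how large can the gap be, and how
can $\bmu_L$ be read from the system?
\end{Problem}

Below, ``every DTLSS'' allows any numbers of inputs and outputs.

\begin{Theorem}\label{th:lang}
Let $L\subseteq Q^+$ be prefix closed, and let every mode occur at an interior
position of some word of $L$. Then $\bmu_L(\Sigma)=\mu_L(\Sigma)$ for every
DTLSS $\Sigma$ if and only if $L$ is generated by an automaton in which each
mode labels exactly one transition.
\end{Theorem}

Arbitrary switching is of this type. So is the prefix closure of the language
$(123)^*12$ used in \cite{source}.

Now fix $\tau\ge2$. Let $\mathcal W$ consist of all concatenations of words
$q^k$ with $k\ge\tau$, including the empty word. The \emph{dwell-time language}
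is
\[
L_\tau=\{wq^k\mid w\in\mathcal W,\ q\in Q,\ k\ge1\}.
\]
Let $\mathcal R$ have the columns $A_wx_0$ and $A_wA_q^kB_q$, and let
$\mathcal O$ have the rows $C_qA_q^kA_w$, for all $w\in\mathcal W$, $q\in Q$ and
$k\ge0$. For each $q$ define four more matrices by listing their columns or
rows, again for all $k\ge0$:
\[
\begin{aligned}
\mathcal R_q^+&:\ A_q^k\mathcal R,&
\mathcal O_q^+&:\ C_qA_q^k,\ \mathcal OA_q^{k+\tau},\\
\mathcal R_q^-&:\ A_q^kB_q,\ A_q^{k+\tau}\mathcal R,&
\mathcal O_q^-&:\ \mathcal OA_q^k .
\end{aligned}
\]
The pairs $(\mathcal O,\mathcal R)$ and $(\mathcal O_q^\pm,\mathcal R_q^\pm)$
are compatible for $L_\tau$. Put $V=[\mathcal O,\mathcal R]$,
$V_q^\pm=[\mathcal O_q^\pm,\mathcal R_q^\pm]$ and
\[
h=\max_{q\in Q}\max\{\dim V,\dim V_q^+,\dim V_q^-\}.
\]
The images and kernels involved are indexed by regular languages. Hence
Algorithms 1 and 2 of \cite{source} yield $h$ in a number of arithmetic
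operations polynomial in $n,m,p,D,\tau$.

\begin{Theorem}\label{th:dwell}
Let $D\ge2$, $\tau\ge2$ and $L=L_\tau$.
\begin{enumerate}
\item[(i)] Every DTLSS satisfies $h\le\bmu\le\lfloor3h/2\rfloor$ and
$\mu\le(1+\tau/2)h$.
\item[(ii)] Every DTLSS satisfies $\bmu=h$ if and only if $\tau\le3$.
\item[(iii)] Some DTLSS with $m=p=1$ has $\bmu=2$ and $\mu=\tau+2$. Hence the
maximum of $\mu/\bmu$ is $1+\tau/2$.
\item[(iv)] For each even $\nu$ with $4\le\nu\le\tau$, some DTLSS with
$m=p=\nu/2$ has $h=\nu$ and $\bmu\ge3\nu/2-\lceil\sqrt{2\nu}\,\rceil$.
\item[(v)] Suppose the admissible Markov parameters of $\Sigma$ have norm
$O(\rho^{|w|})$ with $0<\rho<1$. Then there are systems $\bar\Sigma$ of order
$\lfloor3h/2\rfloor$, and of order $h$ if $\tau\le3$, with
$d_L(\Sigma,\bar\Sigma)$ arbitrarily small. For each of them $\|\bar A_w\|$,
$w\in L$, decays exponentially in $|w|$.
\end{enumerate}
\end{Theorem}

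The inequality $h\le\bmu$ is a case of the following observation.

\begin{Lemma}\label{lem:rank}
Every compatible pair satisfies $\Rank\mathcal{OR}\le\bmu_L(\Sigma)$.
\end{Lemma}
\begin{proof}
Each finite submatrix of $\mathcal{OR}$ is the limit of the corresponding
submatrices for the approximating systems. Those factor through $\R^{\bmu}$.
\end{proof}

\section{LANGUAGES FOR WHICH APPROXIMATION SAVES NOTHING}\label{sec:lang}

\begin{proof}\emph{(Theorem \ref{th:lang}, sufficiency)}
Delete the states that cannot be reached from $s_0$. For a state $s$, let
$\mathcal R_s$ have the columns $A_vx_0$ for paths $v$ from $s_0$ to $s$, and
$A_vB_q$ for paths $qv$ ending at $s$. Let $\mathcal O_s$ have the rows $C_qA_v$
for paths $vq$ starting at $s$. The pair is compatible, so
$V_s=[\mathcal O_s,\mathcal R_s]$ has dimension at most $\bmu$.

If the transition $q$ leads from $s$ to $s'$, then $A_q,B_q,C_q$ induce maps
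$V_s\to V_{s'}$, $\R^m\to V_{s'}$ and $V_s\to\R^p$. Pad each $V_s$ to dimension
$\bmu$ and choose a basis. Each mode has only one transition, so the induced
maps and the class of $x_0$ in $V_{s_0}$ form a DTLSS. It is $L$-equivalent to
$\Sigma$.
\end{proof}

\begin{proof}\emph{(Theorem \ref{th:lang}, necessity)}
Assume $\bmu_L=\mu_L$. Suppose the admissible Markov parameters of systems of
order $r$ converge to a finitely supported family. This family belongs to some
DTLSS, and hence to one of order $r$. We use this twice.

Form a graph with one edge per mode by identifying $\head q$ with $\tail q'$
whenever $qq'\in L_{\mathrm s}$. Every word of $L$ is a path. We show that $L$
consists of all non-empty paths from one vertex.

\emph{All words of $L$ start at the same vertex.} Otherwise there are one-letter
words $a,b\in L$ with different tails. Let $\phi$ be the indicator function of
$\tail b$, and take
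\[
A_q=0,\quad x_0=1,\quad B_q=\epsilon^{-\phi(\head q)},\quad
C_q=\epsilon^{\phi(\tail q)} .
\]
The admissible Markov parameters converge as $\epsilon\to0$. An order-one
realization of the limit would satisfy $\bar C_a\bar x_0=1$,
$\bar C_b\bar x_0=0$, and $\bar C_b\bar B_q=1$ for some $q$. This is impossible.
Call the common starting vertex $s_0$.

\emph{Every path from $s_0$ lies in $L$.} Suppose the path
$v_1\cdots v_{\ell+1}$ does not, and let $s_i=\head v_i$. Let
$e_0,\dots,e_\ell$ be the standard basis of $\R^{\ell+1}$. Put
$A_{v_i}e_{i-1}=e_i$ for $1\le i\le\ell$, and let all other vectors $A_qe_i$ be
zero.

Define a bipartite graph. Its input nodes are a symbol $*$ and the pairs
$(q,i)$, and its output nodes are the pairs $(q',j)$, with $0\le i,j\le\ell$.
Join $*$ to $(q',j)$ if $v_1\cdots v_jq'\in L$. Join $(q,i)$ to $(q',j)$ if
$i\le j$ and $qv_{i+1}\cdots v_jq'\in L_{\mathrm s}$. Taking $i=j$ shows that
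every pair has a neighbor.

On output nodes, let $\gamma=0$ at the neighbors of $*$ and $\gamma=1$
elsewhere. On input nodes, let $\beta$ be the maximum of $\gamma$ over the
neighbors, so that $\beta(*)=0$. Then $\beta\ge\gamma$ along every edge, and
every node lies on an edge with $\beta=\gamma$. Take $x_0=e_0$ and
\[
B_q=\operatorname{diag}_i(\epsilon^{\beta(q,i)}),\qquad
C_q=\operatorname{diag}_j(\epsilon^{-\gamma(q,j)}).
\]
The nonzero entries of the admissible Markov parameters are the numbers
$\epsilon^{\beta-\gamma}$ attached to the edges. They converge as
$\epsilon\to0$. Let $\bar\Sigma$ of order $\ell+1$ realize the limit.

Each Markov parameter has at most one nonzero entry per row and per column. The
edges with $\beta=\gamma$ therefore show that every $e_i^{\mathrm T}$ lies in
the row space of $\bar B_q$, and every $e_j$ in the column space of
$\bar C_{q'}$. So these square matrices are invertible. For
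$qq'\in L_{\mathrm s}$, invertibility of $\bar C_{q'}\bar B_q$ gives
$\beta(q,i)=\gamma(q',i)$ for all $i$. Thus there are functions $\phi_i$ on the
vertices with
\[
\beta(q,i)=\phi_i(\head q),\qquad \gamma(q,i)=\phi_i(\tail q).
\]

For $1\le i\le\ell$ choose $qv_iq'\in L_{\mathrm s}$. Then $(q,i-1)$ is joined
to $(q',i)$, so $\phi_{i-1}(s_{i-1})\ge\phi_i(s_i)$. But $\phi_0(s_0)=0$,
because $L$ contains a one-letter word, while
$\phi_\ell(s_\ell)=\gamma(v_{\ell+1},\ell)=1$. This is a contradiction.
\end{proof}

\section{MODEL REDUCTION UNDER DWELL TIME: PRELIMINARIES}\label{sec:prelim}

From now on $L=L_\tau$ with $\tau\ge2$. We describe each mode by data that can
converge even when its matrix $A_q$ does not.

\begin{Definition}[Link]
A \emph{link} consists of finite-dimensional spaces and linear maps
\[
V^-\xrightarrow{\ E\ }V\xrightarrow{\ F\ }V^+\xrightarrow{\ X\ }V^- ,
\]
and operators $T$ on $V^-$ and $U$ on $V^+$, such that $P=FE$ satisfies
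\begin{equation}\label{eq:link}
XU=TX,\quad PT=UP,\quad PX=U^\tau,\quad XP=T^\tau .
\end{equation}
The link is \emph{nonsingular} if $P$ is invertible.
\end{Definition}

Transposing all maps gives another link, with the roles of $(E,T)$ and $(F,U)$
exchanged.

Each mode of $\Sigma$ defines a link on $V_q^-,V,V_q^+$. Indeed,
\[
\begin{gathered}
\IM\mathcal R_q^-\subseteq\IM\mathcal R\subseteq\IM\mathcal R_q^+,\\
\ker\mathcal O_q^-\subseteq\ker\mathcal O\subseteq\ker\mathcal O_q^+,
\end{gathered}
\]
so the identity induces $E_q$ and $F_q$. The four outer subspaces are
$A_q$-invariant, so $A_q$ induces $T_q$ and $U_q$. The matrix $A_q^\tau$ maps
each subspace marked $+$ into the corresponding one marked $-$, and induces
$X_q$. The relations \eqref{eq:link} follow.

Moreover, $B_q$, $C_q$ and $x_0$ induce $b_q:\R^m\to V_q^-$,
$c_q:V_q^+\to\R^p$ and $z_0\in V$. Put
\[
\begin{gathered}
M_q(k)=E_qT_q^{k-\tau}X_qF_q\quad(k\ge\tau),\\
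b_q(k)=E_qT_q^kb_q,\qquad c_q(k)=c_qU_q^kF_q\quad(k\ge0).
\end{gathered}
\]
These are the maps induced by $A_q^k$, $A_q^kB_q$ and $C_qA_q^k$. Hence the
admissible Markov parameters are the products
\begin{equation}\label{eq:prod}
c_q(k)\,M_{q_l}(k_l)\cdots M_{q_1}(k_1)\,\zeta,
\end{equation}
where $l\ge0$ and $\zeta$ is $z_0$ or some $b_{q'}(j)$.

\begin{Lemma}\label{lem:build}
Consider any links, one per mode, with a common middle space $V$, and any
$b_q,c_q,z_0$. Suppose that there are operators $\bar A_q$ on $V$ with
\begin{equation}\label{eq:real}
\bar A_qE_q=E_qT_q,\quad F_q\bar A_q=U_qF_q,\quad \bar A_q^\tau=E_qX_qF_q .
\end{equation}
Put $\bar B_q=E_qb_q$, $\bar C_q=c_qF_q$ and $\bar x_0=z_0$. Then the admissible
Markov parameters of this DTLSS are given by \eqref{eq:prod}. Such an operator
exists for every nonsingular link.
\end{Lemma}
\begin{proof}
By \eqref{eq:real}, $\bar A_q^k=M_q(k)$ for $k\ge\tau$, and
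$\bar A_q^k\bar B_q=b_q(k)$, $\bar C_q\bar A_q^k=c_q(k)$ for $k\ge0$. For a
nonsingular link take $\bar A=ETP^{-1}F$.
\end{proof}

It therefore suffices to approximate each link by nonsingular links. The next
lemma is the main step.

\begin{Lemma}\label{lem:dense}
Consider a link whose three spaces have the same dimension $r$. If $E$ is
invertible, or if $\tau\le3$, then it is a limit of nonsingular links on the
same spaces.
\end{Lemma}

We will use two deformations. For $\theta:V^-\to V^+$, keep $X$ and put
\begin{equation}\label{eq:flow}
\begin{gathered}
T'=T+X\theta,\qquad U'=U+\theta X,\\
P'=P+\sum_{i=0}^{\tau-1}U^i\theta\,T'^{\,\tau-1-i}.
\end{gathered}
\end{equation}
This preserves \eqref{eq:link}. The first relation is clear, and the last two
follow by telescoping. For the second,
\[
P'T'-U'P'=PX\theta+(\theta T'^{\,\tau}-U^\tau\theta)-\theta XP'=0 .
\]
The relations are symmetric in $X$ and $P$. So for $\eta:V^+\to V^-$ there is
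also a deformation that keeps $P$ and replaces $U$ by $U+P\eta$.

\begin{Claim}\label{cl:zero}
Under the hypotheses of Lemma \ref{lem:dense}, with $r\ge1$, a link with $P=0$
is a limit of links with $P\ne0$.
\end{Claim}

\begin{proof}\emph{(Claim \ref{cl:zero})}
Here $T^\tau=0$ and $U^\tau=0$. After an arbitrarily small change of $F$ that
keeps $FE=0$, we may assume $\ker F=\IM E$. Then $K=\ker E$ and $N=\IM F$ have
the same dimension $d$.

It suffices to find solutions $(T',U',X',P')$ of \eqref{eq:link}, arbitrarily
close to $(T,U,X,0)$, with
\begin{equation}\label{eq:goal}
P'\ne0,\qquad P'K\subseteq N .
\end{equation}
To see this, write $V^-=K_1\oplus K$ and identify $V$ with $K_1\oplus N$ so that
$E(k_1+k)=(k_1,0)$ and $F(k_1,z)=z$. The maps $E'(k_1+k)=(k_1,P'k)$ and
$F'(k_1,z)=P'k_1+z$ are close to $E$ and $F$, and $F'E'=P'$.

We apply \eqref{eq:flow} with $\theta=\xi\alpha$, where $\xi\in V^+$ is small
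and $\alpha$ is a functional on $V^-$.

\emph{Case A: some $\alpha\ne0$ has $\alpha K=0$ and $\alpha T=0$.}
If $\alpha X\ne0$, choose $\xi$ with $\lambda=\alpha X\xi\ne0$. Then
$\alpha T'=\lambda\alpha$, so $P'K=0$ and $XP'=T'^{\,\tau}\ne0$. If
$\alpha X=0$, then $\ker X$ is nonzero and $U$-invariant. Choose a nonzero
$\xi\in\ker X\cap\ker U$. Then $(T,U,X,\xi\alpha)$ satisfies \eqref{eq:link} and
\eqref{eq:goal}.

Case A applies whenever $K=0$. This settles the claim for invertible $E$, and we
assume $d\ge1$ from now on.

\emph{Case B: some $\alpha\ne0$ has $\alpha T^iK=0$ for $0\le i\le\tau-2$.}
If $\alpha T^{\tau-1}=0$, Case A applies to the last nonzero $\alpha T^i$.
Otherwise $\alpha,\dots,\alpha T^{\tau-1}$ are independent. Choose
$0\ne\xi\in N$. By induction, $\alpha T'^{\,i}-\alpha T^i$ is a combination of
the $\alpha T^j$ with $j<i$. So the $\alpha T'^{\,i}$ with $i<\tau$ are
independent, and those with $i\le\tau-2$ vanish on $K$. This gives $P'\ne0$ and
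$P'K\subseteq\R\xi$.

By transposition we are also done if some $z\ne0$ has $U^iz\in N$ for
$0\le i\le\tau-2$. Since $N\ne0$, this settles $\tau=2$. For $\tau=3$ one case
is left, and it is invariant under transposition.

\emph{Case C: $\tau=3$, $K+TK=V^-$ and $N\cap U^{-1}N=0$.}
Then $r=2d$, and $U$ induces a bijection $N\to V^+/N$. Both $T^2$ and $U^2$ have
rank at most $r/3<d$. So we can fix $\alpha\ne0$ and $z\ne0$ with
\[
\alpha K=0,\quad\alpha T^2=0,\qquad z\in N,\quad U^2z=0 .
\]
Transposition exchanges the roles of $\alpha$ and $z$. Note that
$\alpha TK\ne0$. With $\lambda=\alpha X\xi$, formula \eqref{eq:flow} gives
\begin{equation}\label{eq:onK}
P'k=(\alpha Tk)\,(U+\lambda)\xi,\qquad k\in K.
\end{equation}

Suppose that $Uf\in N$. Choose $f'\in N$ with $f+Uf'\in N$, and put
\[
\lambda=\frac{\epsilon\,\alpha Xf}{1-\epsilon\,\alpha Xf'},\qquad
\xi=\epsilon(f+\lambda f').
\]
Then indeed $\lambda=\alpha X\xi$, and
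\[
(U+\lambda)\xi=\epsilon\big(Uf+\lambda(f+Uf')+\lambda^2f'\big)\in N .
\]
For small $\epsilon\ne0$ this vector is nonzero if $Uf\ne0$. It is also nonzero
if $\alpha Xf\ne0$, since $U+\lambda$ is then invertible. In either event
\eqref{eq:onK} gives \eqref{eq:goal}.

As $P=0$, we may first add to $X$ a small multiple of any $Y$ with $YU=TY$. We
are therefore done if the link or its transpose satisfies one of the following:
\begin{enumerate}
\item[(a)] $z\in\IM U$;
\item[(b)] $\alpha Yf\ne0$ for some $f\in\ker U$ and some $Y$ with $YU=TY$.
\end{enumerate}
Suppose (a) fails for both. Then there are a functional $g_0$ and a vector $f_0$
with
\[
g_0U=0,\quad g_0z=1,\qquad Tf_0=0,\quad\alpha f_0=1 .
\]
If $Uz=U^2e$ for some $e$, then (b) holds with $Y=f_0g_0$ and $f=z-Ue$. If the
transposed condition holds, then (b) holds for the transpose. Otherwise there
are $g_1$ and $f_1$ with
\[
g_1U^2=0,\quad g_1Uz=1,\qquad T^2f_1=0,\quad\alpha Tf_1=1 .
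\]
Then (b) holds with $Y=Tf_1g_1+f_1g_1U$ and $f=Uz$.
\end{proof}

\begin{proof}\emph{(Lemma \ref{lem:dense})}
We use induction on $r$, the case $r=0$ being trivial.

Suppose first that $U$ is not nilpotent. Decompose
$V^\pm=V_1^\pm\oplus V_0^\pm$ into the parts on which $T$ and $U$ are invertible
and nilpotent, respectively. By \eqref{eq:link}, $X$ and $P$ respect these
decompositions, and $P$ maps $V_1^-$ bijectively onto $V_1^+\ne0$. It follows
that $V=EV_1^-\oplus F^{-1}(V_0^+)$. So the link is the direct sum of a
nonsingular link and a smaller link satisfying the same hypotheses. The
induction hypothesis applies to the latter.

If $U$ is nilpotent and $P\ne0$, apply the second deformation with a small
$\eta$ such that $\operatorname{tr}(P\eta)\ne0$. It leaves $E$ and $F$ unchanged
and leads to the previous case. If $P=0$, apply Claim \ref{cl:zero}.
Invertibility of $E$ survives small changes, and the limits of nonsingular links
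form a closed set. This completes the induction.
\end{proof}

\section{MODEL REDUCTION UNDER DWELL TIME}\label{sec:red}

The reduction has three steps: compute the links of $\Sigma$, pad and perturb
them until they are nonsingular, and apply Lemma \ref{lem:build}.

\begin{Lemma}[Approximate reduction]\label{lem:approx}
We have $\bmu\le\lfloor3h/2\rfloor$, and $\bmu\le h$ if $\tau\le3$. Moreover,
Theorem \ref{th:dwell}(v) holds.
\end{Lemma}
\begin{proof}
Pad every $V_q^\pm$ to dimension $h$. If $\tau\le3$, pad $V$ to dimension $h$
and apply Lemma \ref{lem:dense} to each mode. The products \eqref{eq:prod} are
continuous in the links, so Lemma \ref{lem:build} gives $\bmu\le h$.

For general $\tau$, fix a mode and omit its index. Sylvester's rank inequality,
applied before padding, gives
\begin{equation}\label{eq:syl}
(\Rank E-\Rank P)+(\Rank F-\Rank P)\le h .
\end{equation}
Pad $V$ to dimension $h+\lfloor h/2\rfloor$. By transposition we may assume that
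the first bracket is at most $\lfloor h/2\rfloor$. Then $\IM E$ has codimension
at least $h-\Rank P$. An arbitrarily small change of $F$ on a complement of
$\IM E$ therefore makes $F$ surjective and keeps $P$.

Apply Lemma \ref{lem:dense} to the link in which $V,E,F$ are replaced by $V^-$,
the identity and $P$. It gives nearby solutions of \eqref{eq:link} with $P'$
invertible. If $F^\dagger$ is a right inverse of $F$, then
$E'=E+F^\dagger(P'-P)$ satisfies $FE'=P'$ and tends to $E$. So the padded link
is a limit of nonsingular links, and $\bmu\le\lfloor3h/2\rfloor$.

For (v), choose a basis of each unpadded space among its defining columns, and
coordinates among its defining rows. Let $M_w$ be the operator on $V$ induced by
$A_w$, $w\in\mathcal W$. The matrix entries of $M_w$, $T_q^k$ and $U_q^k$ are
entries of admissible Markov parameters. Hence $\|M_w\|=O(\rho^{|w|})$, and
$T_q,U_q$ have spectral radius at most $\rho$. Padding preserves both facts. In
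the norm $\sup_w\rho^{-|w|}\|M_wz\|$ on $V$, each $M_q(k)$ has norm at most
$\rho^k$.

Fix $\rho<\rho_1<\rho_2<1$. Uniformly over all sufficiently close links, the
$k$th powers of $T'_q$ and $U'_q$ are $O(\rho_1^k)$. Thus $M'_q(k)$ has norm at
most $\rho_2^k$ for all $k$ beyond a fixed bound. The same holds for the
remaining $k\ge\tau$ by continuity. By \eqref{eq:prod}, the admissible Markov
parameters of the approximants are uniformly $O(\rho_2^{|w|})$, and dominated
convergence gives $d_L\to0$. Finally, every word of $L$ is a word of
$\mathcal W$ followed by fewer than $\tau$ letters. So each approximant has
$\|\bar A_w\|=O(\rho_2^{|w|})$ on $L$.
\end{proof}

\begin{Lemma}[Exact reduction]\label{lem:exact}
We have $\mu\le(1+\tau/2)h$.
\end{Lemma}
\begin{proof}
We use the unpadded links. The definitions of $\mathcal R_q^+$ and
$\mathcal O_q^-$ give
\begin{equation}\label{eq:min}
\sum_{k}U_q^k\IM F_q=V_q^+,\qquad\bigcap_k\ker(E_qT_q^k)=0 .
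\end{equation}
Only $k<\tau$ is needed here, because $U^\tau=FEX$ and $T^\tau=XFE$. Hence
$\dim\ker E_q$ and $\operatorname{codim}\IM F_q$ are at most $(1-1/\tau)h$.

Since $3-2/\tau\le1+\tau/2$, there is a space $Z=V\oplus Z_1\oplus Z_2$ of
dimension $\lfloor(1+\tau/2)h\rfloor$ with $\dim Z_1\ge\dim\ker E_q$ and
$\dim Z_2\ge\operatorname{codim}\IM F_q$ for all $q$. Choose injections
$\hat E_q:V_q^-\to Z$ with components $(E_q,*,0)$, and surjections
$\hat F_q:Z\to V_q^+$ with components $(F_q,0,*)$. Put $\hat z_0=(z_0,0,0)$.
Then $\hat F_{q'}\hat E_q=F_{q'}E_q$ and $\hat F_q\hat z_0=F_qz_0$, so the
products \eqref{eq:prod} are unchanged. It remains to solve \eqref{eq:real} on
$Z$, one mode at a time.

By \eqref{eq:syl} and transposition, assume $\Rank F-\Rank P\le h/2$. Let $W$ be
a complement of $\IM P$ in $\IM F$. On $Z'=V^-\oplus W^\tau$, define
\[
\begin{aligned}
A'(z,w_0,\dots,w_{\tau-1})&=(Tz+Xw_{\tau-1},0,w_0,\dots,w_{\tau-2}),\\
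F'(z,w_0,\dots,w_{\tau-1})&=Pz+\textstyle\sum_iU^iw_i ,
\end{aligned}
\]
and let $E'$ be the inclusion of $V^-$. By \eqref{eq:link}, these maps satisfy
\eqref{eq:real} and $F'E'=P$. The image of $F'$ is $U$-invariant and contains
$\IM F$, so $F'$ is surjective by \eqref{eq:min}. Also $\dim Z'\le h+\tau h/2$,
so we can pad $Z'$ to the dimension of $Z$.

Two factorizations of $P$ as an injection followed by a surjection, through
spaces of equal dimension, are isomorphic. Indeed, in each space take the image
of a basis of $V^-$, add lifts of a basis of a fixed complement of $\IM P$, and
complete to a basis with vectors from the kernel of the surjection.
Transporting $A'$ to $Z$ and applying Lemma \ref{lem:build} finishes the proof.
\end{proof}

\begin{Remark}\label{rem:price}
Suppose that systems of order $r<\mu$ approximate $\Sigma$. Then some
inadmissible Markov parameter is unbounded along the sequence. Otherwise a
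subsequence would converge on all words, to a family of Hankel rank at most $r$,
and we would have $\mu\le r$. The saving therefore relies on the switching
constraint being enforced.
\end{Remark}

\section{EXAMPLES}\label{sec:ex}

Lemmas \ref{lem:rank}, \ref{lem:approx} and \ref{lem:exact} prove parts (i) and
(v) of Theorem \ref{th:dwell}, and sufficiency in (ii). Three members of one
family of systems prove the rest.

Let $\nu$ be even, $2\le\nu\le\tau$, and let $m=p=\nu/2$. Let $J$ be the
nilpotent shift $e_1\mapsto e_2\mapsto\dots\mapsto e_\nu\mapsto0$. Let
$G\in\R^{\nu\times m}$ have first column $e_1$, and let $H\in\R^{m\times\nu}$
have last row $e_\nu^{\mathrm T}$. Choose $A_1,B_2,C_2$ with the finite impulse
response
\[
C_2A_1^kB_2=\begin{cases}0,&k<\tau,\\ HJ^{k-\tau}G,&k\ge\tau.\end{cases}
\]
Let $x_0$ and all other matrices be zero. The displayed parameter is
$S(2\,1^k2)$, which is admissible exactly when $k=0$ or $k\ge\tau$.

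These systems have $h=\nu$, and no compatible pair gives a larger rank. Indeed,
the nonzero rows and columns of such a pair have the form $C_2A_1^i$ and
$A_1^jB_2$, with every sum $i+j$ either zero or at least $\tau$. If both $i=0$
and $j=0$ occur, all other indices are at least $\tau$. As $J^\tau=0$, the
nonzero entries then lie in $m$ rows and $m$ columns. Otherwise we have a
submatrix of the Hankel matrix of the minimal triple $(J,G,H)$. The latter has
rank $\nu$, and it occurs in $\mathcal O_1^+\mathcal R_1^+$.

\begin{Example}[Theorem \ref{th:dwell}(iii)]
Take $\nu=2$. The response is $1$ for $k=\tau+1$ and $0$ otherwise, and a shift
register of order $\tau+2$ realizes it. For any $L$-equivalent system, the
matrix $(\bar C_2\bar A_1^{i+j}\bar B_2)_{0\le i,j\le\tau+1}$ has ones on the
antidiagonal and zeros below it. So $\mu=\tau+2$.

Now let $\bar A_1$ be $\epsilon$ times the plane rotation by $\pi/\tau$, with
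$0<\epsilon<1$. Put $\bar B_2=e_1$ and
$\bar C_2=-\epsilon^{-\tau-1}e_2^{\mathrm T}/\sin(\pi/\tau)$, and let everything
else be zero. Then
\[
\bar C_2\bar A_1^k\bar B_2
=-\epsilon^{k-\tau-1}\frac{\sin(k\pi/\tau)}{\sin(\pi/\tau)} .
\]
This is correct for $k=0,\tau,\tau+1$, and
\[
d_L(\Sigma,\bar\Sigma)\le\frac{\epsilon}{(1-\epsilon)\sin(\pi/\tau)} .
\]
Hence $\bmu=2$. The response to the forbidden word $212$ is $-\epsilon^{-\tau}$,
in line with Remark \ref{rem:price}.
\end{Example}

\begin{Example}[Necessity in Theorem \ref{th:dwell}(ii)]\label{ex:four}
Let $\tau\ge4$, $\nu=4$, $G=[e_1\ e_2]$ and $H=[e_2\ e_4]^{\mathrm T}$. The
matrices $HJ^kG$, $0\le k\le3$, are the four $2\times2$ matrix units.

Suppose there are approximants of order four. By the Cayley--Hamilton theorem,
each satisfies a relation
\[
aI+\sum_{k=0}^3a_k\bar A_1^{\tau+k}=0
\]
with a coefficient vector of unit length. Pass to a subsequence on which these
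vectors converge. Multiply by $\bar C_2$ on the left and $\bar B_2$ on the
right. In the limit $\sum_ka_kHJ^kG=0$, so all $a_k$ tend to zero. Using
$\bar C_2\bar A_1^\tau$ in place of $\bar C_2$ shows that $a$ tends to zero as
well. This is a contradiction, so $\bmu\ge5>h$.
\end{Example}

\begin{Example}[Theorem \ref{th:dwell}(iv)]
Put $d=\nu/2-1$ and $\kappa=d-\lceil\sqrt{2\nu}\,\rceil$. We must choose $G$ and
$H$ so that $\bmu>\nu+\kappa$. This is automatic if $\kappa<0$, so let
$\kappa\ge0$. Let $G'$ consist of the last $d$ columns of $G$, and $H'$ of the
first $d$ rows of $H$. We take $G'$ of rank $d$.

Suppose there are approximants of order $\nu+\kappa$. Write $\bar A_1=A$ and
$\bar B_2=[b\ B]$, and let $\bar C_2$ consist of $C$ and a last row $c$. Pair
the rows $C$, $cA^{\tau+i}$ with the columns $B$, $A^{\tau+j}b$, where
$0\le i,j<\nu$. This gives
\[
\Rank\begin{bmatrix}CB&\Gamma\\ \Delta&\Theta\end{bmatrix}\le\nu+\kappa,
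\qquad\Theta=(cA^{2\tau+i+j}b)_{i,j}.
\]
Here $CB\to0$, $\Theta\to0$, $\Gamma\to H'$ and $\Delta\to G''$, where $G''$ is
$G'$ with its rows reversed. The order is at least $\nu$, so $\det\Theta$ is a
nonzero polynomial in $(A,b,c)$. We may therefore perturb the approximants to
make $\Theta$ invertible while keeping these four limits.

The Schur complement gives $\Rank(\Gamma\Theta^{-1}\Delta-CB)\le\kappa$. Let
$\Delta^\dagger$ be the Moore--Penrose inverse, which is eventually a bounded
left inverse of $\Delta$. Put $\Gamma'=\Gamma-CB\Delta^\dagger\Theta$. Then
$\Gamma'\to H'$ and $\Rank(\Gamma'\Theta^{-1}\Delta)\le\kappa$.

Let $\mathcal Z\subseteq\R^{2\nu d}$ be the set of pairs $(\Gamma',\Delta)$,
with $\Rank\Delta=d$, that satisfy the last inequality for some invertible
Hankel matrix $\Theta$. We have shown that $(H',G'')$ lies in its closure. For
fixed $\Theta$ and $\Delta$, the linear map
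$\Gamma'\mapsto\Gamma'\Theta^{-1}\Delta$ is onto $\R^{d\times d}$. So the
inequality has codimension $(d-\kappa)^2\ge2\nu$. Hankel matrices have $2\nu-1$
parameters. Hence the semialgebraic set $\mathcal Z$, and with it its closure,
has dimension less than $2\nu d$.

Choosing $(H',G'')$ outside this closure gives
$\bmu\ge\nu+\kappa+1=3\nu/2-\lceil\sqrt{2\nu}\,\rceil$.
\end{Example}

\section{CONCLUSIONS}

Among the prefix-closed languages of Theorem \ref{th:lang}, exact order and
border order always agree only for those generated with one transition per mode.
Under dwell time $\tau\ge2$ with at least two modes, they differ by a factor of
up to $1+\tau/2$. The border order is then a Hankel rank for $\tau\le3$, and
within a factor $3/2$ of that rank for every $\tau$. We have not determined the
best constant for each fixed $\tau\ge4$, or the complexity of computing the
border order in that range.

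\end{document}
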